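# Dynamic Service Fee Pricing on Market Networks: Graph Rigidity and Phase Transition

Claude

*Autonomous unpublished manuscript*

## Abstract

A platform charges one service fee in $n$ markets while learning demand. Ai, Simchi-Levi and Zhu showed that if the markets do not interact, supply noise in a single market lowers regret from $\widetilde{\mathcal O}(\sqrt T)$ to $\widetilde{\mathcal O}(1)$. We determine how far this extends when markets interact along a known graph $G$. Our model has linear curves, symmetric cross effects, Gaussian shocks and an unknown demand covariance. Supply shocks come from independent factors with strengths $\sigma_1\ge\dots\ge\sigma_n$.

For every graph and all linearly independent factor loadings, we identify an index $k^*$ such that, around almost every instance, the local minimax regret against a myopic buyer is
$$\Theta\big(\sigma_{k^*}^{-2}\log(1+\sigma_{k^*}^2\sqrt T)\big).$$
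The constants depend on $n$, the loadings and the instance. The upper bound also holds against a far-sighted buyer with any fixed discount factor below one.

The index is governed by the rigidity of bar frameworks. For generic loadings, $k^*-1$ is the least dimension in which a generic framework on $G$ has no equilibrium stress. With independent market-specific shocks, at almost every instance, any four noisy markets give logarithmic regret on any planar network. On a planar triangulation with at least four markets, any three leave $\Omega(\sqrt T)$ regret.

## 1 Introduction

A ride-hailing platform may charge the same booking fee in every district of a city. Ai, Simchi-Levi and Zhu [1] showed that supply fluctuations make such a fee easier to learn. In one market with supply noise $\sigma_S$, the optimal regret is $\widetilde\Theta(\sqrt T\wedge\sigma_S^{-2})$. Their Corollary 3.2 treats several markets, which we read as each having a demand curve in its own quantity. There, one noisy market is enough: its shocks move the fee, and the fee is an instrument everywhere else.

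Riders, however, substitute between neighboring districts. Allowing for this changes the answer.

**Example 1.1.** Take two markets with flat supply curves at heights $(c,0)$, where $c$ is an observed random shock. Let $z=(1,3)^\top$. For an unknown small $x\ge0$, let mean inverse demand be
$$P_D(Q)=(4,4)^\top+8xz-(I+xzz^\top)Q .$$
At $x=0$ the markets are independent and the optimal fee is $2-c/4$. Under this fee rule, the mean quantities are $(2-3c/4,\;2+c/4)$ for *every* $x$. Yet the optimal fee at $c=0$ is $2+8x/(1+2x)$. Supply, the fee and both quantities fluctuate, but the mean response says nothing about whether the fee is right.

How many sources of supply noise does a network need? There are three difficulties.

1. *Counting instruments gives the wrong answer.* The demand equation at the hub of a star has $n$ endogenous quantities, but two noisy markets suffice.
2. *Identifying demand can be unnecessary.* Some unidentified directions leave the optimal fee unchanged.
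3. *Local shocks are not generic.* They spread through the unknown demand system itself, so the responses they produce are algebraically constrained.

Our contributions are as follows.

- **A tight rate for every network.** A rank condition defines an index $k^*$. Around almost every instance, the minimax regret against a myopic buyer is determined, up to constants, by $T$ and $\sigma_{k^*}$ (Theorems 3.1 and 4.1). One algorithm attains the rate without knowing the horizon, the noise structure or the discount factor.
- **A rigidity threshold.** For generic loadings, $k^*$ equals the generic completion rank $r(G)$, an invariant from rigidity theory (Theorem 5.1).
- **The number of noisy markets.** With market-specific shocks and generic parameters, one noisy market suffices exactly when it has no neighbor (Proposition 5.2). If $G$ is planar or $r(G)\le3$, any $r(G)$ noisy markets suffice. If such a graph is also $(r(G)-1)$-connected, no smaller set does (Theorem 5.3).

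### 1.1 Related Work

The closest results are [1] and its extension [2], which obtains the same transition with features and a scalar supply shock. Our statistical tools come from pricing and adaptive control [12, 15, 21]. The link between $r(G)$ and rigidity is due to Gross and Sullivant [10]. We know of no earlier regret threshold given by graph rigidity. Appendix A gives further comparisons and credits.

**Notations.** We write $\mathbf 1$ for the all-ones vector, $E_S$ for the matrix with columns $e_i$, $i\in S$, and $X_U$ for the rows of $X$ indexed by $U$. The space $\mathbb S_G$ consists of the symmetric matrices whose off-diagonal entries vanish outside the edges of $G$. Its positive definite members form $\mathcal P_G$. A property is *generic* if it holds outside the zero set of a nonzero polynomial, and hence almost everywhere.

## 2 Model and Assumptions

The markets are the vertices of a known graph $G$ on $[n]$. The interaction lasts $T$ rounds.

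**Information structure.** In round $t$, the platform observes the supply curves, sets a scalar fee $a_t$, and then observes the traded quantities $Q_t\in\mathbb R^n$. Transaction prices are functions of these observations.

**Assumption 2.1.** The supply and demand curves are
$$P_{St}(Q)=\alpha_0+\alpha_1Q+\epsilon_{St},\qquad P_{Dt}(Q)=\beta_0+\beta_1Q+\epsilon_{Dt}.$$
The vector $\alpha_0$ and the diagonal matrix $\alpha_1\succeq0$ are known. The vector $\beta_0$ and the matrix $-\beta_1\in\mathcal P_G$ are unknown. The shocks are
$$\epsilon_{St}=\sum_{j=1}^n\sigma_jf_{tj}\ell_j,\qquad f_t\sim\mathcal N(0,I),\qquad\epsilon_{Dt}\sim\mathcal N(0,\Sigma_D),$$
with all $f_t$ and $\epsilon_{Dt}$ independent. The loading matrix $L=(\ell_1,\dots,\ell_n)$ is invertible, $1\ge\sigma_1\ge\dots\ge\sigma_n\ge0$, and $\Sigma_D$ is unknown.

Put $\theta=\beta_0-\alpha_0$, $H=\alpha_1-\beta_1\in\mathcal P_G$ and $\vartheta=(\theta,H)$. As in the analysis of [1], fees and quantities are not truncated.

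**Utility-maximizing buyer.** The buyer knows the instance and the policy. She sees the current shocks and fee, and then chooses $Q_t$. We use the total surplus of [1, Assumption 2.2]:
$$\mathrm{Sur}_t=v_t^\top Q_t-\tfrac12Q_t^\top HQ_t,\qquad v_t=\theta+\epsilon_{Dt}-\epsilon_{St}-a_t\mathbf 1.$$
Define her misreport $\eta_t$ by $HQ_t=v_t+\eta_t$. Then
$$\mathrm{Sur}_t=\tfrac12v_t^\top H^{-1}v_t-\tfrac12\eta_t^\top H^{-1}\eta_t.\tag{1}$$
In each round she maximizes the conditional expectation of $\sum_{i=t}^T\gamma^{i-t}\mathrm{Sur}_i$, where $\gamma\in[0,1)$. A myopic buyer has $\gamma=0$ and $\eta_t=0$. Our upper bound allows an optimization error of $T^{-2}$ in each round, so it does not require an exact best response to exist.

**Performance metric.** Let
$$g=H^{-1}\mathbf 1,\qquad b=\mathbf 1^\top g,\qquad J=H^{-1}-\frac{gg^\top}{2b}\succ0.$$
At fee $a$ and supply shock $c$, the truthful mean quantity is $q(a,c)=H^{-1}(\theta-c-a\mathbf 1)$. The revenue $a\mathbf 1^\top q(a,c)$ is maximized by $a^*(c;\vartheta)=g^\top(\theta-c)/(2b)$. For every $a$,
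$$q(a,c)=J(\theta-c)-(a-a^*(c))g,\qquad 2a^*(c)=a+\frac{\mathbf 1^\top q(a,c)}b.\tag{2}$$
The expected revenue loss against optimal fees and truthful demand is
$$\mathrm{Regret}(T)=\sum_{t=1}^T\mathbb E\big[b\,(a_t-a^*(\epsilon_{St}))^2-a_tg^\top\eta_t\big].\tag{3}$$
Our rates are expressed through
$$\rho(T,\sigma)=\sigma^{-2}\log(1+\sigma^2\sqrt T),\qquad\rho(T,0)=\sqrt T.$$

**Stresses and the critical index.** By (2), under optimal fees the first $k$ factors move quantities along the columns of
$$X_k(H)=JL_k,\qquad L_k=(\ell_1,\dots,\ell_k).$$
A *stress* of an $n$-row matrix $X$ is an element of
$$\mathcal W(X)=\{\Delta\in\mathbb S_G:\Delta X=0\}.$$
We call $X$ *stress-free* if $\mathcal W(X)=\{0\}$. A stress of $X_k(H)$ is a change in demand slopes that these $k$ responses cannot detect. In Example 1.1 it is $zz^\top$.

**Definition 2.2.** The number $k$ is *sufficient at $H$* if every stress $\Delta$ of $X_k(H)$ satisfies $\Delta g=0$. The *critical index* $k^*(G,L)$ is the least number that is sufficient at generic $H$.

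Sufficiency means $\dim\mathcal W(X_k)=\dim\mathcal W(X_k,g)$. Both dimensions are generically constant, so the index is well defined. Sufficiency is monotone in $k$, fails at $k=0$, and holds at $k=n$.

**Remarks on the model.**

1. Symmetry of $\beta_1$ follows from the existence of a representative buyer with quadratic utility [17].
2. Demand shocks may be correlated across markets in an unknown way. The lower bound uses this freedom to keep the covariance of quantities uninformative, following a device of [1].

## 3 Regret Upper Bounds: Probing When Instruments Are Weak

The algorithm is given $G$ and a compact convex set $\mathcal K\subset\mathbb R^n\times\mathcal P_G$ containing $\vartheta$. It prices greedily in long blocks and experiments only when a block fails to pin down $g$.

**Algorithm 1 (Probe-if-Weak).** Start from any $\widehat\vartheta\in\mathcal K$. In episode $m=1,2,\dots$, put $N=4^m$ and do the following.

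1. *Greedy block.* Charge $a_t=a^*(\epsilon_{St};\widehat\vartheta)$ for $N$ rounds.
2. Apply Algorithm 2 to this block, obtaining a new $\widehat\vartheta$ and a width $w$.
3. *Probing block.* If $w>N^{-1/4}$, charge independent uniform fees from $\{0,1\}$ for $\sqrt N$ rounds. Then recompute $\widehat\vartheta$ by applying Algorithm 2 to the probing block alone.

**Algorithm 2 (Constrained IV).** The input is a block of $M$ rounds. Let $\mathbf Q$ and $\mathbf p$ have rows $Q_t^\top$ and $(\epsilon_{St}+a_t\mathbf 1)^\top$. Let $\Pi$ be the orthogonal projection of $\mathbb R^M$ onto the column space of the matrix with rows $(1,\epsilon_{St}^\top,a_t)$. Return
$$\widehat\vartheta\in\arg\min_{(\theta',H')\in\mathcal K}\|\Pi(\mathbf p+\mathbf QH'-\mathbf 1\theta'^\top)\|_F$$
and
$$w=\max\big\{\|(H'-\widehat H)\widehat g\|_\infty:\ \vartheta'\in\mathcal K,\ |\vartheta'-\widehat\vartheta|_{\rm data}\le1\big\},\tag{4}$$
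where $\widehat g=\widehat H^{-1}\mathbf 1$ and $|(u,\Delta)|_{\rm data}=\|\Pi(\mathbf Q\Delta-\mathbf 1u^\top)\|_F$.

Each call solves $2n+1$ convex programs.

Let $\kappa_k(H)$ be the largest $\kappa\in[0,1]$ such that $\|\Delta X_k(H)\|_F\ge\kappa\|\Delta g\|$ for all $\Delta\in\mathbb S_G$. It is positive exactly when $k$ is sufficient at $H$.

**Theorem 3.1.** *Under Assumption 2.1, for every $\vartheta\in\mathcal K$, $\gamma\in[0,1)$, $k\in[n]$ and $T\ge1$, Algorithm 1 satisfies*
$$\mathrm{Regret}(T)\le C\rho\big(T,\kappa_k(H)\sigma_k\big).$$
*The constant $C$ depends only on $n$, $\mathcal K$, $\gamma$ and upper bounds on $\|L\|$ and $\|\Sigma_D\|$.*

Thus regret is always $\mathcal O(\sqrt T)$. It is $\mathcal O(\log T)$ whenever some sufficient $k$ has $\sigma_k>0$, even if $H$ is not identified. The key observation is that a fee error moves quantities only along $g$, so a small error cannot destroy sufficiency.

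## 4 Regret Lower Bounds: Phase Transition

As in [1], the lower bound concerns a myopic buyer.

**Theorem 4.1.** *Under Assumption 2.1, fix $G$ and $L$, and let $\gamma=0$. For generic $\vartheta_0$, every $\Sigma_0\succ0$ and every neighborhood $\mathcal U$ of $(\vartheta_0,\Sigma_0)$, there is $c_0>0$ such that, for all $T$, all strengths $\sigma_1,\dots,\sigma_n$ and all policies,*
$$\sup_{(\vartheta,\Sigma_D)\in\mathcal U}\mathrm{Regret}(T)\ge c_0\,\rho(T,\sigma_{k^*}).$$
*The policy may know $T$, $L$, $\mathcal U$ and the strengths.*

**Corollary 4.2.** *In the setting of Theorem 4.1, the minimax regret over any sufficiently small closed ball $\mathcal U$ is $\Theta(\rho(T,\sigma_{k^*}))$, uniformly in $T$ and the strengths.*

The transition therefore occurs at $\sigma_{k^*}^2\asymp T^{-1/2}$. Increasing the $k^*-1$ larger strengths, even to one, improves regret by at most a constant factor.

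The main step in the proof turns a stress with $\Delta g\ne0$ into one with $g^\top\Delta g\neq0$. Only the latter moves the optimal fee to first order.

## 5 Locating the Transition: Graph Rigidity

Let $r(G)$ be the least $k$ for which some $X\in\mathbb R^{n\times k}$ is stress-free. This is the generic completion rank, called the rank of $G$ in [10].

If $X$ has rows $(p_i^\top,1)$, then $\Delta X=0$ fixes the diagonal of $\Delta$ and requires
$$\sum_{j\ne i}\Delta_{ij}(p_j-p_i)=0\quad\text{for all }i.$$
These equations say that forces in bars along the edges balance at each joint $p_i$. Accordingly, $r(G)-1$ is the least dimension in which the edges are independent in the generic rigidity matroid [10, Theorem 2.5]. The following values are known [9, 10]:

- $r(G)=1$ exactly for edgeless graphs, and $r(G)\le2$ exactly for forests.
- $r(G)\le3$ exactly when every subgraph on $n'\ge2$ vertices has at most $2n'-3$ edges (Laman's condition).
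- $r(G)\le4$ for every planar graph.

### 5.1 Generic Factors

**Theorem 5.1.** *For every graph $G$ and generic $L$, we have $k^*(G,L)=r(G)$.*

For example, at generic instances, three generic factors give logarithmic regret exactly on the networks satisfying Laman's condition. Special loadings can do better: since $J\mathbf 1=g/2$, the loading $\ell_1=\mathbf 1$ gives $k^*=1$ on every graph.

### 5.2 Market-Specific Shocks

Now let $L$ be a permutation matrix. Each market has its own independent supply shock, and $\sigma_k$ is the $k$-th largest noise level. We first give the exact reach of the one-market conclusion of [1].

**Proposition 5.2.** *For market-specific shocks, $k^*=1$ if and only if the noisiest market is an isolated vertex of $G$.*

Permutation matrices are not generic, so Theorem 5.1 does not apply. Nevertheless, the same invariant appears.

**Theorem 5.3.** *Suppose $G$ is planar or $r(G)\le3$. For every permutation matrix $L$,*
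$$k^*(G,L)\le r(G)\le4.$$
*If $G$ is also $(r(G)-1)$-connected, then $k^*(G,L)=r(G)$.*

Together with Corollary 4.2, this gives the following local minimax rates at generic instances with fixed noise levels. They hold wherever the noisy markets are located.

| Network | Noisy markets giving $\Theta(\sqrt T)$ | Noisy markets giving $\Theta(\log T)$ |
|---|---|---|
| No edges, as in [1] | 0 | at least 1 |
| Tree, $n\ge2$ | at most 1 | at least 2 |
| Cycle, or grid of size at least $2\times2$ | at most 2 | at least 3 |
| Planar triangulation, $n\ge4$ | at most 3 | at least 4 |

The planar case has a geometric explanation. On a 3-connected planar network, three local shocks can produce the vertex coordinates of a convex polytope, for a suitable matrix in $\mathbb S_G$. The fee's reaction to a fourth shock supplies one more, freely chosen, coordinate. Convex polytopes carry no stress, and one stress-free example implies the generic statement.

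## 6 Conclusion

Supply noise removes the $\sqrt T$ cost of learning a fee only when it has enough independent sources. For generic loadings, the number required is a rigidity invariant of the network. On planar networks, four market-specific shocks suffice at almost every instance.

We do not know whether $k^*\le r(G)$ holds for market-specific shocks on every graph. Our constants may also grow rapidly with $n$, because a shock can attenuate as it crosses the network. Finding that dependence is a natural next question.

## References

[1] R. Ai, D. Simchi-Levi, F. Zhu. Dynamic service fee pricing under strategic behavior: Actions as instruments and phase transition. NeurIPS, 2024.

[2] R. Ai, D. Simchi-Levi, F. Zhu. From confounding to learning: Dynamic service fee pricing on third-party platforms. arXiv:2512.22749.

[3] T. W. Anderson, H. Rubin. Estimation of the parameters of a single equation in a complete system of stochastic equations. *Ann. Math. Statist.*, 1949.

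[4] L. Asimow, B. Roth. The rigidity of graphs, II. *J. Math. Anal. Appl.*, 1979.

[5] H. Bastani, M. Bayati, K. Khosravi. Mostly exploration-free algorithms for contextual bandits. *Management Science*, 2021.

[6] D. Bracale, G. Michailidis. Equilibrium and pricing in consumer networks with nonlinear utilities. arXiv:2605.14193.

[7] J. Bu, D. Simchi-Levi, Y. Xu. Online pricing with offline data: Phase transition and inverse square law. *Management Science*, 2022.

[8] R. Gill, B. Levit. Applications of the van Trees inequality. *Bernoulli*, 1995.

[9] J. Graver, B. Servatius, H. Servatius. *Combinatorial Rigidity*. AMS, 1993.

[10] E. Gross, S. Sullivant. The maximum likelihood threshold of a graph. arXiv:1404.6989.

[11] I. Izmestiev. The Colin de Verdière number and graphs of polytopes. arXiv:0704.0349.

[12] N. B. Keskin, A. Zeevi. Dynamic pricing with an unknown demand model. *Operations Research*, 2014.

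[13] N. Linial, L. Lovász, A. Wigderson. Rubber bands, convex embeddings and graph connectivity. *Combinatorica*, 1988.

[14] L. Lovász. Steinitz representations of polyhedra and the Colin de Verdière number. *J. Combin. Theory B*, 2001.

[15] M. Nambiar, D. Simchi-Levi, H. Wang. Dynamic learning and pricing with model misspecification. *Management Science*, 2019.

[16] N. Rin, I. Shames, I. Petersen, E. Ratnam. Electric grid topology and admittance estimation. Preprint, 2024.

[17] N. Singh, X. Vives. Price and quantity competition in a differentiated duopoly. *RAND J. Econ.*, 1984.

[18] W. T. Tutte. *Connectivity in Graphs*. University of Toronto Press, 1966.

[19] C. Uhler. Geometry of maximum likelihood estimation in Gaussian graphical models. *Ann. Statist.*, 2012.

[20] H. van Waarde, P. Tesi, M. K. Camlibel. Identifiability of undirected dynamical networks. arXiv:1803.05247.

[21] I. Ziemann, H. Sandberg. On uninformative optimal policies in adaptive LQR with unknown B-matrix. L4DC, 2021.

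## A Literature Review

**Demand learning.** We take fees as instruments and infrequent updating from [1]; see also [15]. The set in (4) is modeled on Anderson–Rubin confidence sets [3]. Free exploration through covariates appears in [5], and an inverse-square law for offline data in [7]. Learning prices on consumer networks is studied in [6]. The van Trees recursion follows [1, 12]. Applying it along directions that the optimal policy cannot detect is also the approach of [21].

**Rigidity and identification.** The invariant $r(G)$ bounds the sample size needed for maximum likelihood estimates to exist in Gaussian graphical models [10, 19]. Rigidity has also been used to count measurements of electrical networks [16]. Other graph conditions for identification appear in [20]. In our problem the excitation depends on the unknown optimal policy, and the target is the fee rather than the whole matrix.

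**Geometric tools.** The link between disjoint paths and general position follows the idea of [13]. The polytope matrix is Lovász's [14], and splitting along small separators goes back to Tutte [18]. Our contribution in Theorem 5.3 is to combine these tools with the extra coordinate supplied by the fee.

## B Omitted Proof in Section 3

Constants $C$ have the dependence stated in Theorem 3.1. For the analysis, we continue the process after round $T$ with $\eta_t=0$, so that every block is complete.

### B.1 Useful Facts for Proving Theorem 3.1

**Lemma B.1.** *In every block, $\sum_t\|\eta_t\|\le C$ almost surely and $\mathbb E\sum_t|a_tg^\top\eta_t|\le C$.*

*Proof.* Let the block end in round $\tau$, and let $t\le T$ belong to it. Every fee satisfies $|a_i|\le C(1+\|\epsilon_{Si}\|)$. By (1), each future surplus has conditional mean at most $C$ under any strategy, and is nonnegative under truthful play.

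Suppose the buyer switches to truthful play from round $t$. The fees through round $\tau$ do not change. She gains at least $\frac12\eta_t^\top H^{-1}\eta_t$ within the block and loses at most $C\gamma^{\tau+1-t}/(1-\gamma)$ afterwards. Hence
$$\|\eta_t\|\le C\big(\gamma^{(\tau+1-t)/2}+T^{-1}\big).$$
These bounds are determined at the start of the block and sum to at most $C$. Both claims follow. ∎

Condition on the history before a block. Define
$$|(u,\Delta)|_{\rm pop}^2=\mathbb E\|\Delta q(a,c)-u\|^2,$$
where $(a,c)$ is a fresh draw of the fee and supply shock used in that block.

**Lemma B.2.** *For a block of length $M$, there is a random variable $V\ge1$, with conditional fourth moment at most $C$, such that $|\widehat\vartheta-\vartheta|_{\rm data}\le V$ and every $\vartheta'$ feasible in (4) satisfies*
$$|\vartheta'-\vartheta|_{\rm pop}\le V/\sqrt M.$$

*Proof.* Let $\mathbf E$ have rows $(\epsilon_{Dt}+\eta_t)^\top$, and put $V_0=\|\Pi\mathbf E\|_F$. The projection $\Pi$ has rank at most $n+2$ and is independent of the block's demand shocks. With Lemma B.1, this gives $\mathbb EV_0^4\le C$.

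The residual at the true parameter is $\mathbf E$. Optimality of $\widehat\vartheta$ therefore gives $|\widehat\vartheta-\vartheta|_{\rm data}\le2V_0$.

Let $\mathbf q$ have rows $q(a_t,\epsilon_{St})^\top$. Then $\mathbf Q=\mathbf q+\mathbf EH^{-1}$ and $\Pi\mathbf q=\mathbf q$. For feasible $\vartheta'=\vartheta+(u,\Delta)$, compactness of $\mathcal K$ yields
$$\|\mathbf q\Delta-\mathbf 1u^\top\|_F\le|(u,\Delta)|_{\rm data}+CV_0\le1+CV_0.\tag{5}$$

Each row on the left is the same linear function of $z_t$. Here $z_t=(1,f_t)$ in a greedy block and $z_t=(1,f_t,2a_t-1)$ in a probing block. These vectors are i.i.d. with $\mathbb Ez_tz_t^\top=I$. Since $\mathbb E\|\sum_t(z_tz_t^\top-I)\|_F^4\le CM^2$, the event
$$\mathcal G=\Big\{\sum_tz_tz_t^\top\succeq MI/2\Big\}$$
fails with probability at most $CM^{-2}$.

On $\mathcal G$, the left side of (5) is at least $\sqrt{M/2}\,|(u,\Delta)|_{\rm pop}$. Off $\mathcal G$, we still have $|(u,\Delta)|_{\rm pop}\le C$. Take $V=C(1+V_0+\sqrt M\,\mathbb I\{\mathcal G^c\})$. ∎

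Define the fee error by $e(\vartheta')^2=\mathbb E_c\,(a^*(c;\vartheta')-a^*(c;\vartheta))^2$.

**Lemma B.3.** *Let $\vartheta'=\vartheta+(u,\Delta)\in\mathcal K$, and put $s=\kappa_k(H)\sigma_k$.*

*(a) We have $\|g'-g\|\asymp\|\Delta g\|$ and $e(\vartheta')\le C(|(u,\Delta)|_{\rm pop}+\|g'-g\|)$.*

*(b) In a probing block, $|(u,\Delta)|_{\rm pop}\ge\|\Delta g\|/2$.*

*(c) In a greedy block whose fee rule has error $e$, $|(u,\Delta)|_{\rm pop}\ge(s-e)\|\Delta g\|$.*

*Proof.* Direct calculation gives
$$g'-g=-H'^{-1}\Delta g,\qquad q'(a,c)-q(a,c)=H'^{-1}(u-\Delta q(a,c)).$$
By (2), twice the difference of the optimal fees is $\mathbf 1^\top(q'-q)/b'+\mathbf 1^\top q\,(1/b'-1/b)$. This proves (a).

For (b), write $q(a,c)=q(0,c)-ag$. The fee is independent of $c$ and has variance $1/4$.

For (c), note that
$$\mathbb E\|\Delta J(\theta-c)-u\|^2\ge\sum_j\sigma_j^2\|\Delta J\ell_j\|^2\ge s^2\|\Delta g\|^2.$$
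Now use the first identity in (2) and the triangle inequality in $L^2$. ∎

### B.2 Proof of Theorem 3.1

Let $e_m$ be the fee error entering episode $m$, and let $N=4^m$. Let $V$ and $V'$ be the variables of Lemma B.2 for its greedy and probing blocks.

*A bound that always holds.* If probing occurs, Lemmas B.2 and B.3(a,b) give $e_{m+1}\le CV'N^{-1/4}$.

Otherwise $w\le N^{-1/4}$. By convexity, $\widehat\vartheta+(\vartheta-\widehat\vartheta)/V$ is feasible in (4). Hence
$$\|g-\widehat g\|\le C\|(H-\widehat H)\widehat g\|_\infty\le CVw,$$
and Lemma B.3(a) gives $e_{m+1}\le CVN^{-1/4}$. Since $e_1\le C$, we conclude that
$$\mathbb Ee_m^4\le C4^{-m}\quad\text{for all }m.\tag{6}$$

*A better bound when $s>0$.* Suppose $e_m\le s/2$. By Lemmas B.2 and B.3(a,c), every feasible $\vartheta'$ after the greedy block has $\|g'-g\|\le CV/(s\sqrt N)$. This includes $\widehat\vartheta$. So $w$ and $e(\widehat\vartheta)$ are both at most $C_1V/(s\sqrt N)$ for some constant $C_1$.

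Define
$$\mathcal B=\{e_m>s/2\}\cup\{C_1V>sN^{1/4}\}.$$
Markov's inequality and (6) give $\mathbb P(\mathcal B)\le C/(s^4N)$. Outside $\mathcal B$ there is no probing. By Cauchy–Schwarz,
$$\mathbb Ee_{m+1}^2\le\frac C{s^2N}+\sqrt{\mathbb Ee_{m+1}^4\;\mathbb P(\mathcal B)}\le\frac C{s^2N}.$$
The expected number of probing rounds is at most $\sqrt N\,\mathbb P(\mathcal B)^{1/2}\le C/s^2$.

*Summation.* In (3), the greedy block contributes $bN\,\mathbb Ee_m^2$ to the quadratic term. Each probing round contributes at most $C$. Misreports contribute at most $C$ per episode. Since $s\le1$, episode $m$ costs at most $C\min\{2^m,s^{-2}\}$.

Only episodes with $2^m\le2\sqrt T$ start by round $T$. Therefore
$$\mathrm{Regret}(T)\le C\sum_{2^m\le2\sqrt T}\frac{2^m}{1+s^22^m}\le C\int_0^{2\sqrt T}\frac{dx}{1+s^2x}\le C\rho(T,s).\qquad∎$$

## C Omitted Proof in Section 4

### C.1 Useful Facts for Proving Theorem 4.1

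**Lemma C.1.** *Let $k=k^*-1$. There is a rational map $H\mapsto\Delta(H)\in\mathbb S_G$ such that, for generic $H$,*
$$\Delta(H)X_k(H)=0\quad\text{and}\quad g^\top\Delta(H)g>0.$$

*Proof.* Write the map $\Delta\mapsto\Delta X$ as a matrix in an orthonormal basis of $\mathbb S_G$. Choose a maximal set of rows that is independent at $X=X_k(H)$ for generic $H$. Call this submatrix $M(X)$, and put
$$P(X)=I-M^\top(MM^\top)^{-1}M,$$
with $P=I$ if there are no rows. There is an open generic set $\mathcal V\subset\mathcal P_G$ on which $k$ is insufficient and $P(X_k(H))$ is the orthogonal projection onto $\mathcal W(X_k(H))$.

Let $\Delta(H)$ be the orthogonal projection of $gg^\top$ onto $\mathcal W(X_k(H))$. It is rational on $\mathcal V$, and $g^\top\Delta(H)g=\|\Delta(H)\|_F^2$. It suffices to show that it is not identically zero.

Suppose it is. Then $g^\top\Delta g=0$ for every $H\in\mathcal V$ and every stress $\Delta$ of $X_k(H)$. Fix $H\in\mathcal V$ and, by insufficiency, a stress with $\Delta g\ne0$. Differentiate along $H_x=H+x\Delta$ at $x=0$:
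$$\dot g=-H^{-1}\Delta g,\qquad\dot b=-g^\top\Delta g=0.$$
Write $X_k=H^{-1}(L_k-\mathbf 1\nu^\top)$, where $\nu=L_k^\top g/(2b)$. The stress equation says $\Delta H^{-1}L_k=\Delta g\,\nu^\top$. Consequently,
$$L_k^\top\dot g=-\nu\,g^\top\Delta g=0.$$
Thus $\dot\nu=0$ and $\dot X_k=-H^{-1}\Delta X_k=0$.

It follows that the stress $\Delta_x=P(X_k(H_x))\Delta$ has zero derivative at $x=0$. Therefore
$$\frac d{dx}\Big|_{x=0}g_x^\top\Delta_xg_x=-2(\Delta g)^\top H^{-1}(\Delta g)<0.$$
This contradicts $g_x^\top\Delta_xg_x=0$ for all small $x$. ∎

We also use the van Trees inequality [8]. Let a scalar $x$ have a $C^1$ prior density on a compact interval, vanishing at the endpoints, with finite Fisher information $I_0$. Let the data have a likelihood smooth in $x$, with centered score and Fisher information $I(x)$. Then every estimator $\widehat\psi$ of a $C^1$ function $\psi$ satisfies
$$\mathbb E(\widehat\psi-\psi(x))^2\ge\frac{(\mathbb E\psi'(x))^2}{I_0+\mathbb EI(x)}.\tag{7}$$

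### C.2 Proof of Theorem 4.1

Take $\vartheta_0$ such that Lemma C.1 applies near $H_0$ and $g_0^\top\theta_0\ne0$. Write $\sigma=\sigma_{k^*}$.

*The hard family.* Starting from $\vartheta_0$, solve
$$\frac{dH}{dx}=\Delta(H),\qquad\frac{d\theta}{dx}=\Delta(H)J(H)\theta.$$
Set $\Sigma_D(x)=H_x\Omega H_x$, where $\Omega=H_0^{-1}\Sigma_0H_0^{-1}$. Conditional on the fee and supply shock, $Q_t$ is then Gaussian with mean $q_x(a_t,\epsilon_{St})$ and fixed covariance $\Omega$. By (2),
$$\partial_xq=H^{-1}\Delta(H)(J\theta-q)=H^{-1}\Delta(H)\big(Jc+(a-a^*(c))g\big).\tag{8}$$

Let $\psi(x)=a^*(0;\vartheta_x)$. At $c=0$ and $a=\psi(x)$, the derivative (8) vanishes and $\mathbf 1^\top q=b\psi$. Differentiating the second identity in (2), with $a$ held fixed, gives
$$\psi'(x)=\frac{\psi(x)\,g^\top\Delta(H)g}{2b}.$$
This is nonzero at $x=0$. Choose $x_0>0$ so that, on $[-x_0,x_0]$, the family lies in $\mathcal U$ and $\psi'$ is bounded away from zero. Use the prior density $x_0^{-1}\cos^2(\pi x/(2x_0))$. None of these choices depends on $T$ or the strengths.

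*Information is limited by regret.* Let $r_t=\mathbb E(a_t-a^*(\epsilon_{St}))^2$, including the average over the prior. Put $R=\sum_{t\le T}r_t$. We may assume $R<\infty$.

Include the policy's random seed in the data. The score of the history is a sum of martingale differences. Since $\Delta(H)J\ell_j=0$ for $j<k^*$, equation (8) bounds the mean Fisher information before round $t$ by
$$\sum_{i<t}\mathbb E\|\Omega^{-1/2}\partial_xq(a_i,\epsilon_{Si})\|^2\le C\big((t-1)\sigma^2+R\big).$$

Average $a_t$ over the fresh supply shock, holding the past and the seed fixed. This is an estimator of $\psi=\mathbb E_ca^*(c)$. By Jensen's inequality, its mean squared error is at most $r_t$. So (7) gives a constant $c_1>0$ with
$$r_t\ge\frac{c_1}{1+R+(t-1)\sigma^2}.$$

If $R\ge\sqrt T$, then $R\ge\rho(T,\sigma)$. Otherwise,
$$R\ge c_1\int_0^T\frac{dt}{2\sqrt T+t\sigma^2}\ge\frac{c_1}2\int_0^T\frac{dt}{\sqrt T+t\sigma^2}=\frac{c_1}2\rho(T,\sigma).$$
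Finally, $b$ is bounded below on the family, so (3) proves the theorem. ∎

### C.3 Proof of Corollary 4.2

Near generic $H_0$, the number $k^*$ is sufficient and the map $\Delta\mapsto\Delta X_{k^*}(H)$ has constant rank. Its smallest nonzero singular value is therefore locally bounded below, and so is $\kappa_{k^*}(H)$. Apply Theorem 3.1 with $\mathcal K$ equal to the projection of $\mathcal U$. The inequality $\rho(T,\kappa\sigma)\le\kappa^{-2}\rho(T,\sigma)$ completes the proof. ∎

## D Omitted Proof in Section 5

We use two elementary principles throughout.

**(G)** If $X$ depends rationally on parameters, then $\dim\mathcal W(X)$ is minimal at generic parameters and cannot increase under a small perturbation. In particular, one stress-free example makes $X$ generically stress-free.

**(I)** The space $\mathcal W(X)$ depends only on the column space of $X$. For invertible diagonal $D$, the map $\Delta\mapsto D^{-1}\Delta D^{-1}$ shows that $\dim\mathcal W(DX)=\dim\mathcal W(X)$.

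### D.1 Proof of Theorem 5.1

Put $r=r(G)$ and take a stress-free matrix with $r$ columns. By (G) and (I), we may perturb it and rescale its rows to the form $(X',\mathbf 1)$.

At $H=I$, we have $g=\mathbf 1$ and $J$ is invertible. So some choice of $L_r$ makes both $X_r(H)$ and $(X_{r-1}(H),g)$ equal to $(X',\mathbf 1)$. By (G), for generic $L$, both matrices are stress-free at generic $H$.

The first fact makes $r$ sufficient. By the definition of $r$, the matrix $X_{r-1}(H)$ has a nonzero stress. By the second fact, this stress does not annihilate $g$. Hence $k^*=r$. ∎

### D.2 Proof of Proposition 5.2

Label the noisiest market $1$, and put $x=Je_1$.

If market 1 is isolated, then $x=g_1(e_1-g/(2b))$ and $0<g_1\le b$. A stress of $x$ satisfies $\Delta g=2b\Delta_{11}e_1$. The first coordinate reads $\Delta_{11}g_1=2b\Delta_{11}$. Hence $\Delta_{11}=0$ and $\Delta g=0$.

If market 1 has a neighbor $j$, put $z=x_je_1-x_1e_j$. Then $zz^\top$ is a stress of $x$. At $H=I$ we have $z^\top g=-1$, so $zz^\top g\ne0$ generically. ∎

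### D.3 Useful Facts for Proving Theorem 5.3

Besides Menger's theorem, we use the following published results.

- **Steinitz.** Every 3-connected planar graph is the edge graph of a convex 3-polytope.
- **Cauchy–Dehn–Alexandrov** (see [4]). The edge framework of a convex 3-polytope has no nonzero equilibrium stress.
- **Lovász** ([14]; also [11, Theorem 2.4]). Let a convex 3-polytope contain the origin in its interior. Let $\Gamma$ be its edge graph, and let the rows of $P$ be its vertices. Some $M\in\mathbb S_\Gamma$ has kernel equal to the column space of $P$.
- **Henneberg–Laman** (see [9]). A graph on at least two vertices satisfying Laman's condition is a spanning subgraph of a graph built from one edge by two operations. The first adds a vertex with two neighbors. The second deletes an edge $ij$ and adds a vertex adjacent to $i$, $j$ and a third vertex.

**Lemma D.1 (Well-connected networks).** *Let $d\in\{1,2,3\}$. Let $\Gamma$ be $d$-connected with $r(\Gamma)\le d+1$, and planar if $d=3$. For every set $S$ of $d$ vertices, there are $H\in\mathcal P_\Gamma$ and a vector $y$ such that $(H^{-1}E_S,y)$ is stress-free on $\Gamma$.*

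*Proof.* First let $d\le2$, and put $F=H^{-1}E_S$. For any set $U$ of $d$ vertices, Menger's theorem gives $d$ disjoint $S$–$U$ paths. Take $H$ to be positive definite and irreducible tridiagonal along each path, and the identity elsewhere. The inverse of each path block has a nonzero end-to-end entry, so $\det F_U\ne0$. Thus, for generic $H$, every $d$ rows of $F$ are independent.

By (I), we may assume $F=\mathbf 1$ if $d=1$, and $F=(t,\mathbf 1)$ with distinct $t_i$ if $d=2$.

If $d=1$, then $\Gamma$ is a tree. Choose distinct $y_i$. Removing leaves one at a time shows that every stress vanishes.

If $d=2$, choose points $p_i=(t_i,y_i)$ by induction along the Henneberg construction. For the first operation, choose the new height so that the new point is off the line through its neighbors. Equilibrium then forces both new bars to carry zero stress.

For the second operation, let the new vertex $v$ have neighbors $i,j,l$. Perturb the existing heights so that $p_i,p_j,p_l$ are not collinear. Place $p_v$ on the line $p_ip_j$, which is not vertical. It differs from $p_i$ and $p_j$ because the first coordinates are distinct. Equilibrium at $v$ forces zero stress on $vl$, and the bars $vi,vj$ then act as the single bar $ij$. A nonzero stress would therefore give a nonzero stress of the preceding framework.

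Now let $d=3$. Realize $\Gamma$ as a convex polytope with vertex matrix $P$. Put the origin in its interior and off the plane through the three vertices of $S$, so that $P_S$ is invertible. Take Lovász's matrix $M$ and set $H=M+E_SE_S^\top$. Then $HP=E_SP_S$.

This $H$ is invertible. Indeed, $Hx=0$ implies $P_S^\top x_S=P^\top Hx=0$. Hence $x_S=0$ and $Mx=0$, so $x=Pz$ with $P_Sz=0$, and $x=0$.

We obtain $H^{-1}E_S=PP_S^{-1}$. By the Cauchy–Dehn–Alexandrov theorem, $(H^{-1}E_S,\mathbf 1)$ is stress-free. By (G), the same holds for generic $H\in\mathbb S_\Gamma$, and hence for some positive definite $H$. ∎

**Lemma D.2 (The fee supplies a free coordinate).** *Let $|S|=k$, $H\in\mathcal P_G$, $F=H^{-1}E_S$, $Z\in\mathbb R^{k\times(k-1)}$ and $y\in\mathbb R^n$. For generic $H'\in\mathcal P_G$:*

*(a) $\dim\mathcal W(H'^{-1}E_S,\,g(H'))\le\dim\mathcal W(F,y)$;*

*(b) $\dim\mathcal W(J(H')E_S)\le\dim\mathcal W(FZ,y)$.*

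*Proof.* Use the inner product $\langle u,v\rangle=u^\top Hv$. Let $\pi_h$ be the orthogonal projection onto a nonzero vector $h$.

Suppose $Hh$ has no zero entry. Put $D=\operatorname{diag}(Hh)$ and $\widetilde H=D^{-1}HD^{-1}\in\mathcal P_G$. Direct calculation gives
$$g(\widetilde H)=Dh,\qquad\widetilde H^{-1}E_S=DFD_{SS},\qquad J(\widetilde H)E_S=D(I-\tfrac12\pi_h)FD_{SS}.\tag{9}$$
Taking $h$ to be a small perturbation of $y$ proves (a), by (G) and (I).

For (b), we may assume by (G) that $Z$ has rank $k-1$. Let $\mathcal Y$ be the orthogonal complement of the columns of $FZ$. Choose a nonzero $x\in\mathcal Y$ in the column space of $F$. For nonzero $h\in\mathcal Y$, the column space of $(I-\frac12\pi_h)F$ is spanned by $FZ$ and $x-\frac12\pi_hx$.

The quantity $\dim\mathcal W(FZ,y)$ depends only on the component of $y$ in $\mathcal Y$, and is minimal on a dense subset of $\mathcal Y$. Choose a minimizer $y'\in\mathcal Y$ close to $x$. Consider the equation
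$$\langle x-\lambda y',\;2\lambda y'-x\rangle=0.$$
At $y'=x$ it has the simple root $\lambda=1/2$, so for our $y'$ it has a root near $1/2$. Put $h=2(x-\lambda y')\ne0$. Then $x-h\perp h$, so $\pi_hx=h$ and $x-\frac12\pi_hx=\lambda y'$. Thus
$$\dim\mathcal W\big((I-\tfrac12\pi_h)F\big)\le\dim\mathcal W(FZ,y).$$
Perturb $h$ so that $Hh$ has no zero entry. Now (9), (G) and (I) give (b). ∎

**Lemma D.3 (Removing connectivity).** *Suppose $r(G)=d+1$ with $d\in\{1,2,3\}$, and $G$ is planar if $d=3$. Let $|S|=d+1$ and $F=H^{-1}E_S$. For generic $H\in\mathcal P_G$, $Z\in\mathbb R^{(d+1)\times d}$ and $y\in\mathbb R^n$,*
$$\mathcal W(FZ,y)=\mathcal W(F,y).$$

*Proof.* Put $X=(FZ,y)$. Call a nonempty vertex set $U$ *admissible* if it lies in one component of $G$ and every component of $G-U$ has at most $d-1$ neighbors in $U$. Let $\Gamma_U$ join two vertices of $U$ whenever $G$ has a path between them with no interior vertex in $U$.

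For admissible $U$, the graph $\Gamma_U$ is connected. If $d\le2$, it is a subgraph of $G$. If $d=3$, it is a minor of $G$ and hence planar. In both cases $r(\Gamma_U)\le d+1$.

We prove by induction on $|U|$ that, for admissible $U$,
$$\Delta\in\mathbb S_{\Gamma_U},\quad\Delta X_U=0\quad\Longrightarrow\quad\Delta F_U=0.\tag{10}$$
Applying (10) to the components of $G$ proves the lemma. There are finitely many sets $U$, so all the genericity requirements below can hold together.

*Case 1: $\operatorname{rank}F_U\le d$.* For generic $Z$, the matrices $F_UZ$ and $F_U$ have the same column space, and (10) follows.

In the remaining cases $\operatorname{rank}F_U=d+1$. Then $|U|\ge d+1$, and $S$ lies in the component $G_0$ containing $U$.

*Case 2: $\Gamma_U$ is not $d$-connected.* Choose a minimum vertex separator $K$ of $\Gamma_U$, so $1\le|K|\le d-1\le2$. Write $U=A\cup B$, where $A\cap B=K$, both sets are proper, and no edge of $\Gamma_U$ joins $A\setminus K$ to $B\setminus K$.

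The set $A$ is admissible. Indeed, a component of $G-A$ either is a component of $G-U$, or meets $B\setminus K$ and then has all its neighbors in $K$. The graph $\Gamma_A$ contains $\Gamma_U[A]$. It also makes $K$ a clique: if $|K|=2$, minimality gives a path between its vertices through $B\setminus K$. The same statements hold for $B$.

The rows of $X_K$ are independent. For one row this follows from genericity of $y$. For two rows we also use $F_KZ\ne0$. This holds generically because $K$ is connected to $S$, by the path construction in Lemma D.1.

Split $\Delta=\Delta_A+\Delta_B$ into symmetric matrices supported on $\Gamma_U[A]$ and $\Gamma_U[B]$. Then $\Delta_AX_U=-\Delta_BX_U$ vanishes outside the rows in $K$. Denote those rows by $Y$. The matrix $X_K^\top Y=X_U^\top\Delta_AX_U$ is symmetric.

Choose $R$ with $X_KR=I$, and put $M=R^\top(Y^\top X_K)R$. This matrix is symmetric, and
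$$MX_K=R^\top Y^\top X_K=R^\top X_K^\top Y=Y.$$
After extending $M$ by zeros, $\Delta_A-M$ is a stress of $X_A$ on $\Gamma_A$, and $\Delta_B+M$ is a stress of $X_B$ on $\Gamma_B$. By induction both annihilate $F$, so their sum does too.

*Case 3: $\Gamma_U$ is $d$-connected.* We show that $X_U$ is generically stress-free on $\Gamma_U$.

Let a vertex set $K$ meet every $S$–$U$ path in $G$. Let $B$ consist of the vertices reachable from $U\setminus K$ in $G-K$. Since $B\cap S=\emptyset$, the equation $HF=E_S$ gives $F_B=-H_{BB}^{-1}H_{BK}F_K$. Hence $d+1=\operatorname{rank}F_U\le|K|$.

By Menger's theorem, there are $d$ disjoint paths from a set $S'\subset S$ to a set $S''\subset U$, each meeting $U$ only at its end. Extend these paths and the remaining singletons of $U$ to a partition of $G_0$ into connected sets $T_u$, with $T_u\cap U=\{u\}$.

For every edge $uv$ of $\Gamma_U$, some edge of $G$ joins $T_u$ to $T_v$. This is immediate if $uv$ is an edge of $G$. Otherwise a $u$–$v$ path runs through a component of $G-U$ whose only neighbors are $u$ and $v$. That component lies in $T_u\cup T_v$, which proves the assertion.

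Apply Lemma D.1 to $(\Gamma_U,S'')$, obtaining $H_*$ and $y_*$. Let $R$ be the indicator matrix of the partition, with columns indexed by $U$. By the preceding paragraph, some $A\in\mathbb S_{G_0}$ satisfies $R^\top AR=H_*$.

Let $\Lambda$ be the sum of the Laplacians of the graphs $G[T_u]$. Its kernel is the column space of $R$, on which $A$ is positive definite. So $A+\lambda\Lambda\succ0$ for large $\lambda$, and block inversion gives
$$(A+\lambda\Lambda)^{-1}\longrightarrow RH_*^{-1}R^\top\qquad(\lambda\to\infty).$$
Take $H=A+\lambda\Lambda$ on $G_0$ and the identity elsewhere. Let $Z$ select the columns $S'$, and let $y_U=y_*$. Then $X_U$ converges to the stress-free matrix $(H_*^{-1}E_{S''},y_*)$. Principle (G) completes this case and the induction. ∎

### D.4 Proof of Theorem 5.3

Put $r=r(G)$. The case $r=1$ follows from Proposition 5.2, so assume $r\ge2$. For every set $S$, the matrices $(JE_S,g)$ and $(H^{-1}E_S,g)$ have the same column space.

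*Sufficiency.* Let $S$ consist of the $r$ noisiest markets. Take generic $(H,Z,y)$ with $F=H^{-1}E_S$, and take generic $H'$. Then
$$\dim\mathcal W(X_r(H'))\le\dim\mathcal W(FZ,y)=\dim\mathcal W(F,y)\le\dim\mathcal W\big(X_r(H'),g(H')\big).$$
The first step is Lemma D.2(b), and the second is Lemma D.3. The third holds because generic $(H,y)$ minimizes $\dim\mathcal W(H^{-1}E_S,y)$. The last space is contained in the first, so the two are equal. Hence $k^*\le r$.

*Necessity.* Suppose $G$ is $(r-1)$-connected, and let $S$ consist of the $r-1$ noisiest markets. By Lemmas D.1 and D.2(a), the matrix $(X_{r-1}(H),g)$ is stress-free for generic $H$. By the definition of $r$, the matrix $X_{r-1}(H)$ has a nonzero stress. That stress cannot annihilate $g$, so $r-1$ is insufficient and $k^*=r$. ∎
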